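\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfh}{\mathbf{h}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Risk-Free Block Rewards from Audited Proof of Work}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-averse miners join pools because block rewards are random. Paying
every miner exactly its share of the total hash rate would remove this
motive, but a protocol is not told the hash rates, and estimating them from
puzzle solutions brings the randomness back. Can a proof-of-work protocol
pay exact shares? We show that it can, in a model of a single epoch with an
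ideal hash function and a synchronous, uncensored public board. When all
miners follow our protocol, each receives its proportional share with
certainty. A miner who follows it receives at least this share in
expectation whatever the others do. Hence no coalition of risk-averse or
risk-neutral miners, of any size, gains from pooling, sybils or false
claims. The protocol needs no deposits and no trusted randomness, takes
logarithmically many rounds, and has each miner publish polylogarithmically
many hashes. Interaction is necessary for this: in a one-round protocol
that pays out the whole reward and is sybil-proof and collusion-proof for
such miners, a miner with hash rate $N$ must publish
$\Omega((N/\log N)^{1/3})$ hashes in the worst case. Finally, with a finite
random oracle our guarantee holds up to an exponentially small error, even
against quantum miners.
\end{abstract}

\section{Introduction}\label{s:intro}

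Proof of work was meant to let anyone take part in running a ledger, yet
most of Bitcoin's hash rate is directed by a few mining pools. The usual
explanation is risk. A small miner wins a large prize very rarely, and a
pool converts this lottery into a steady income.

Chen, Papadimitriou and Roughgarden~\cite{CPR19} turned the explanation
into a theorem. They showed that if the block reward goes to a single
winner and miners are risk-averse, then no non-zero symmetric rule is both
sybil-proof and collusion-proof. Leshno and Strack~\cite{LS20} reached a
similar conclusion. The first of these papers also points to a way out: the
rule that pays miner $i$ the amount
\[
\frac{h_i}{h_1+\cdots+h_n}
\]
\emph{with certainty}, where $h_j$ is the hash rate of miner $j$, satisfies
all of its axioms.

That rule, however, takes the hash rates as input. A protocol sees only
what anonymous miners choose to publish, and it can afford to check only a
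minute fraction of their work. \emph{Is there an actual protocol that
satisfies the axioms?} This paper answers the question at the time scale
of one epoch, and identifies interaction as the resource on which the
answer depends.

\subsection{Sampling and Its Alternatives}

The established way to reduce risk is to sample. The protocol collects $M$
solutions to an easy puzzle and divides the reward among their finders.
This is the implementation proposed in~\cite{CPR19}, and variants of it
underlie FruitChains~\cite{PS17}, StrongChain~\cite{SRHS19},
Bobtail~\cite{BL20} and, most recently, FairChain~\cite{AAK26}. Roughgarden
and Shikhelman~\cite{RS21} study the variance-optimal use of such samples
inside a pool. Sampling leaves a miner with a fraction $p$ of the hash rate
with a variance of about $p(1-p)/M$. A miner with $p$ far below $1/M$
usually receives nothing, and the incentive to pool remains for every fixed
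$M$.

The alternative is to audit. In Coelho's proof of work~\cite{Coe08}, the
prover builds a Merkle tree and opens some paths selected by the root. Such
proofs have been used to build consensus protocols~\cite{AD15,Sieve25}. The
honest effort has no variance, but the count is only approximate, since a
prover can omit a little of the tree and retry until the omission is
missed. An unpredictable challenge prevents retries.
SmartPool~\cite{LVTS17} uses challenges taken from an underlying blockchain
to make overstating a batch of puzzle solutions unprofitable in
expectation, and Park and Spooner~\cite{PS22} use a random beacon in a
proof of work designed for quantum miners.\footnote{Lerner~\cite{Ler26}
audits hashing by rescanning nonce ranges, with the different aim of
detecting block withholding in pools.} Without a beacon, the challenges
must come from the miners, any number of whom may be the cheater under
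other names.

\subsection{Properties of Protocols}

We ask of protocols what~\cite{CPR19} asks of allocation rules.
\begin{itemize}
\item \emph{Budget-balance.} The miners together receive the whole reward.
\item \emph{Sybil-proofness.} No miner gains by deviating on its own.
\item \emph{Collusion-proofness.} No group gains by acting as one and
redistributing its income.
\end{itemize}
The last two requirements now cover much more than splitting and merging
accounts. A deviator may claim work it never did, retry challenges, speak
last in every round, and fall silent when it suits it. We put no bound on
the size of a coalition.

\subsection{Our Results}

In our model, miners hash for a fixed period and then post on a public
board in synchronous rounds. Posts cannot be censored. The hash function is
ideal, and its input always has a free nonce field. Miners are risk-averse
or risk-neutral. Write $H$ for the total hash rate. The axioms force every
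miner to be paid $h_i/H$ with probability one
(Proposition~\ref{prop:forced}), and our main result is that this can be
done.
\begin{enumerate}
\item[(1)] There is a protocol that pays exactly $h_i/H$ to every miner
when all follow it, and at least $h_i/H$ in expectation to any miner that
follows it, however the others behave. It satisfies the strongest versions
of the axioms, with no error term. It takes $O(\log H)$ rounds, and each
miner publishes $O(\log^2 H)$ hashes (Theorem~\ref{thm:main}).
\end{enumerate}
To our knowledge, no earlier protocol meets the axioms for risk-averse
miners while checking only a small part of their work. Ours is built from
known parts: Coelho's trees, random audits, and a coin-flipping tournament
of the kind used in blockchain lotteries~\cite{MB17}. What is new is how
the incentives are balanced. The miners elect an auditor with odds given by
their \emph{claimed} work, and the auditor collects the share of every
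claim that fails. A cheater may well end up auditing itself. We show that
an honest miner's income as auditor makes up in full for what it loses
through inflated claims.

The protocol is interactive, and a protocol of comparable efficiency has to
be:
\begin{enumerate}
\item[(2)] In every one-round protocol that satisfies even the weak
versions of the axioms, a miner with hash rate $N$ publishes
$\Omega((N/\log N)^{1/3})$ hashes in the worst case
(Theorem~\ref{thm:imposs}).
\end{enumerate}
This carries the impossibility result of~\cite{CPR19} from single-winner
lotteries to arbitrary ways of dividing the reward, and to arbitrary
one-shot proofs of work in our model that have a small size limit.

Finally, the protocol never rewards a lucky hash, which leaves little for
Grover search to exploit:
\begin{enumerate}
\item[(3)] With a finite random oracle, the guarantee in~(1) holds up to an
error exponentially small in a security parameter, for polynomially many
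queries. This remains true if the other miners query the oracle in
superposition, with hash rates counting queries of either kind
(Theorem~\ref{thm:quantum}).
\end{enumerate}
Park and Spooner~\cite{PS22} showed that quantum mining distorts rewards
for a large class of puzzles, and assumed a beacon to get around this.
Result~(3) uses a public board in place of the beacon.

\section{Model}\label{s:model}

\subsection{Protocols}\label{ss:protocols}

A \emph{configuration} is a tuple $\bfh=(h_1,\ldots,h_n)$ of positive
integers, with sum $H$. Miner $i$ knows its own hash rate $h_i$. The
protocol knows neither $\bfh$ nor $n$.

\paragraph{Hashing.}
An \emph{evaluation} takes a \emph{label}, which is any finite list of
symbols and numbers, and returns a \emph{value} that is uniform in $[0,1)$
and independent of everything so far. The label and value together form a
\emph{record}. Evaluating a label again gives an independent value. This
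idealizes a random oracle, fresh for the epoch, applied to strings
$\langle label\,|\,nonce\rangle$; one publishes a record by revealing its
nonce. Section~\ref{s:quantum} treats finite outputs. We use two features
of the model throughout. A value by itself says nothing about its label.
Also, with probability one, each new value differs from every number that
has already appeared as a value, in a label (its own included), or in a
post.

\paragraph{The board.}
Miners post in synchronous rounds under public keys. Keys are free, nobody
can post under another's key, and nobody can suppress a post. A post
contains arbitrary data and a list of records, and only genuine records are
accepted. Miner $i$ can make at most $h_i$ evaluations before round~1
closes. After that, anyone may make any finite number.

\paragraph{Protocols and deviations.}
A \emph{protocol} consists of an honest strategy and a payment rule. The
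honest strategy is given the miner's hash rate and uses one key, chosen at
random, so protocols are symmetric by construction. The payment rule maps
the final board to nonnegative payments with sum at most~$1$. We write
$X_i(\bfh)$ for the reward of miner $i$ when all are honest. The
\emph{footprint} of a miner is the largest number of records that the
honest strategy can ever post. A protocol is \emph{non-interactive} if it
has one round.

In a \emph{deviation}, a set $T$ of miners acts as a single agent with hash
rate $\sum_{j\in T}h_j$. It knows $\bfh$, may use any number of keys, and
in each round sees the honest posts before it hashes or posts. Following
the protocol is one possible deviation. All strategies are measurable.

\subsection{Axioms}\label{ss:axioms}

Miner $j$ maximizes the expectation of a concave, strictly increasing
utility function $U_j$ of its reward. Each axiom must hold for all
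configurations and all such utility functions, when the miners outside the
deviating set are honest.
\begin{enumerate}
\item[A1.] \textbf{Strong budget-balance}: $\sum_i X_i(\bfh)=1$ with
probability one.
\item[A2.] \textbf{Sybil-proofness}: No single miner has a deviation that
increases its expected utility.
\item[A3a.] \textbf{Collusion-proofness (under arbitrary sharing)}: No set
$T$ has a deviation, and a possibly random way of dividing the proceeds,
that leaves every member at least as well off and some member better off.
\item[A3b.] \textbf{Weak collusion-proofness (under proportional sharing)}:
No set $T$ has a deviation that leaves every member better off when the
proceeds are divided in proportion to hash rates.
\end{enumerate}
Axiom A3a implies A2 and A3b. The axioms determine what the protocol must
pay.

\begin{proposition}[The Axioms Force Exact Shares]\label{prop:forced}
If a protocol satisfies A1, A2 and A3b, then $\E[X_i(\bfh)]=h_i/H$ always,
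and $X_i(\bfh)=h_i/H$ with probability one when $n=2$. If it also satisfies
A3a, then $X_i(\bfh)=h_i/H$ with probability one for every $n$.
\end{proposition}

\begin{proof}
Theorem~1 of~\cite{CPR19} concerns symmetric maps from configurations to
nonnegative rewards summing to~$1$. It says that such a map is the
proportional one if (i) no miner gains by splitting into miners of no
greater total hash rate, and (ii) no set of miners all gain by merging into
one miner of no greater hash rate and sharing proportionally. Splitting and
merging, followed by honest play, are deviations. Taking linear utilities,
we see that the theorem applies to $\bfh\mapsto(\E[X_i(\bfh)])_i$.

Now let every miner have utility $\sqrt{x}$. The set of all miners can
follow the protocol and share proportionally, which gives miner $i$ exactly
$h_i/H$. By Jensen's inequality nobody is worse off, and every miner whose
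reward $X_i$ is not almost surely constant is better off. So A3a makes
every $X_i$ constant. Axiom A3b makes at least one of them constant, and
when $n=2$ the other is then constant by A1.
\end{proof}

\subsection{Examples}

\begin{example}[Sampling]
Each miner evaluates its own key $h_i$ times and posts its $M$ smallest
records. The $M$ smallest records on the board earn equal amounts for the
keys in their labels. The case $M=1$ is Bitcoin's lottery. The protocol is
non-interactive and has footprint at most $M$. It violates A3b, since two
miners with hash rate $M$ each receive random rewards and would both rather
split the total evenly.
\end{example}

\begin{example}[Full disclosure]\label{ex:all}
Take $M=\infty$, so that every record is posted and all earn the same
amount. This non-interactive protocol satisfies all the axioms. Its
footprint is $h_i$, so whoever checks the board repeats all the mining.
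\end{example}

\section{Possibility with Audits}\label{s:poss}

\subsection{Hash Trees}\label{ss:trees}

Arrange $[c]=\{1,\ldots,c\}$ as a binary tree with root $1$, in which the
children of $v$ are those of $2v$ and $2v+1$ that are at most $c$. A
\emph{node record} has a label consisting of a key $\kappa$, a \emph{size}
$c$, a node $v\in[c]$, and one number for each child of $v$. It
\emph{names} these numbers. It is a \emph{root} if $v=1$. A \emph{path}
from a root $\rho$ to a node $v$ is a sequence of node records with the
same key and size, one for each node from $1$ down to $v$. It must begin
with $\rho$, and the value of each later record must be the number named
for it by its predecessor. A path has at most $1+\log_2c$ records.

A miner \emph{builds a tree} of size $c$ by evaluating the nodes in the
order $c,c-1,\ldots,1$, each time naming the values of the children. This
takes exactly $c$ evaluations and produces a path to every node.

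Call a node \emph{live} for $\rho$ if there is a path from $\rho$ to it.
With probability one, a record cannot be named before it is created. So
every other record on a path from $\rho$ is older than $\rho$, and we have
the following fact.

\begin{lemma}[Trees Are Frozen]\label{lem:frozen}
With probability one, the set of live nodes of every root is determined
before the root's value is drawn, and never changes afterwards.
\end{lemma}

This already suggests a crude protocol, in the spirit of~\cite{AD15}. Every
miner posts a root, and then challenges every other miner to show a path to
a random node. The reward is divided among those who answer all challenges,
in proportion to size. A tree with $r$ live nodes out of $c$ survives an
honest miner's challenge with probability at most $r/c$. The surviving size
is thus at most $H$ in expectation, and by Jensen's inequality an honest
miner expects at least $h_i/H$. The drawback is that every miner answers a
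challenge from every key, and keys are cheap. We want one auditor for
everybody.

\subsection{The Audit Protocol}\label{ss:protocol}

Fix an integer function $m(c)\ge 2\log_2c$. The \emph{test nodes} of a root
of size $c\ge2$ are read from the first $m(c)$ base-$c$ digits of its
value, so they are independent and uniform in $[c]$. For $c=1$ the only
test node is the root. Every record that a key posts must carry that key in
its label.

\begin{enumerate}
\item \emph{Claims (round 1).} Miner $i$ builds a tree of size $h_i$. It
posts the root, with paths to the test nodes. A key that posts exactly one
root with all these paths is \emph{admitted}. Let $c_j$ be the size claimed
by admitted key $j$, and let $C=\sum_jc_j$.

\item \emph{Commitments (round 2).} The admitted keys are placed, in sorted
order, at the leaves of a complete binary tree of the least possible depth
$d$, called the \emph{bracket}. For each level $s\in[d]$, each key $\kappa$
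picks a uniform \emph{coin} $u\in[0,1)$, evaluates the label
$(\kappa,\mathrm{coin},s,u)$, and posts only the value.

\item \emph{Election (rounds $3,\ldots,d+2$).} The keys play a knockout
tournament along the bracket, one level per round. Consider a match between
the winners of a left and a right subtree, whose leaves claim total sizes
$A$ and $B$. Both players \emph{open} their coins $u,u'$ for this level by
posting the records with the committed values. The left player wins if
$(u+u')\bmod 1<A/(A+B)$, and otherwise the right player wins. If just one
player opens, it wins; if neither does, the left player wins. A player with
no opponent advances. The overall winner is the \emph{auditor}.

\item \emph{Audit (rounds $d+3$ and $d+4$).} For each admitted key $j$, the
auditor posts two independent uniform nodes of $[c_j]$. Key $j$
\emph{passes} if it then posts paths to both from its root. If the auditor
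posts no valid challenge for $j$, then $j$ passes.

\item \emph{Payment.} A key $j$ that passes receives $c_j/C$. The share
$c_j/C$ of each admitted key that does not pass goes to the auditor.
\end{enumerate}

The test nodes keep claims within a constant factor of the truth, without
which a cheater could take over the election at no cost. The audit removes
the gain from whatever exaggeration is left.

\begin{theorem}[Risk-Free Proportional Rewards]\label{thm:main}
The audit protocol has the following properties in every configuration.
\begin{enumerate}
\item[(a)] If all miners are honest, miner $i$ receives exactly $h_i/H$.
\item[(b)] If miner $i$ is honest, its expected reward is at least $h_i/H$
under every deviation by the other miners.
\item[(c)] It satisfies A1 and A3a, and hence also A2 and A3b.
\item[(d)] It ends within $\lceil\log_2H\rceil+4$ rounds. With
$m(c)=\lceil2\log_2c\rceil$, the footprint of miner $i$ is
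$O(\log^2h_i+\log H)$.
\end{enumerate}
\end{theorem}

\subsection{Analysis}\label{ss:analysis}

Fix an honest miner $i$, and let the others deviate arbitrarily. Miner $i$
is admitted with $c_i=h_i$, and it always passes. Let $\mathcal F$ be the
history up to the close of round~1. For an admitted key $j$, let $r_j$ be
the number of live nodes of its root, and put
\[
f_j=\frac{r_j}{c_j},\qquad Z=\sum_j\frac{c_j}{2-f_j^2}.
\]
We show that miner $i$ fares at least as well as if the total hash rate
were $Z$, and then that $Z$ is at most $H$ on average.

\begin{lemma}[The Election]\label{lem:election}
Given $\mathcal F$, miner $i$ becomes the auditor with probability at least
$h_i/C$.
\end{lemma}

\begin{proof}
Suppose $i$ reaches level $s$ and has an opponent. The opponent is
determined by the earlier rounds. With probability one, the opponent can
open at most one coin, namely the one in the record that had the committed
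value when round~2 closed. All of this is independent of $i$'s coin for
level $s$, which nobody else has seen. So the sum of the two coins modulo
$1$ is uniform. The opponent can only lose by failing to open. Hence $i$
wins with conditional probability at least the total size claimed in its
own subtree divided by the total size claimed in the parent subtree. The
product of these ratios is $h_i/C$.
\end{proof}

\begin{lemma}[The Auditor's Income]\label{lem:income}
Given $\mathcal F$, the expected reward of miner $i$ is at least $h_i/Z$.
\end{lemma}

\begin{proof}
Miner $i$ always receives $h_i/C$. When it is the auditor, its challenges
are fresh, so by Lemma~\ref{lem:frozen} key $j$ passes with probability at
most $f_j^2$. By Lemma~\ref{lem:election}, its expected reward is at least
\[
\frac{h_i}{C}+\frac{h_i}{C}\sum_j\frac{c_j}{C}\,(1-f_j^2)
=\frac{h_i}{C^2}\sum_jc_j(2-f_j^2).
\]
The Cauchy--Schwarz inequality gives
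$C^2\le Z\cdot\sum_jc_j(2-f_j^2)$, and the lemma follows.
\end{proof}

\begin{lemma}[Accounting for the Work]\label{lem:account}
$\E[Z]\le H$.
\end{lemma}

\begin{proof}
Call a root of size $c$ \emph{thin} if it has fewer than $2c/3$ live nodes,
and \emph{lucky} if all its test nodes are live. Among the roots created
before round~1 closes, let $t$ be the number of thin ones, and let $W$ be
the total size of those that are both thin and lucky.

Consider in order the at most $H$ evaluations made before round~1 closes.
By Lemma~\ref{lem:frozen}, whether an evaluation creates a thin root is
settled before its value is drawn. If it does, and the size is $c$, its
conditional expected contribution to $W$ is at most
$c\,(2/3)^{m(c)}\le1$. Therefore $\E[W]\le\E[t]$.

The root of an admitted key is lucky. Each key $j$ contributes at most
$c_j$ to $Z$, so the keys with thin roots contribute at most $W$ in all.
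For any other admitted key we have $f_j\in[2/3,1]$, and so
\[
f_j(2-f_j^2)-1=(1-f_j)(f_j^2+f_j-1)\ge0.
\]
Such a key contributes at most $c_jf_j=r_j$ to $Z$.

Each live node of such a key has a record created before round~1 closed.
These records are all distinct, since a label includes the key and the
node, and none of them is a thin root. These keys therefore contribute at
most $H-t$ in all. Thus $Z\le H-t+W$, and $\E[Z]\le H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If all miners are honest, all are admitted and pass, and $C=H$. This proves
(a) and A1. For (b), Lemmas~\ref{lem:income} and~\ref{lem:account} and
Jensen's inequality show that miner $i$ expects at least
\[
\E\left[\frac{h_i}{Z}\right]\ge\frac{h_i}{\E[Z]}\ge\frac{h_i}{H}.
\]

For (c), let a set $T$ deviate and give $Y_j$ to each member $j$. Payments
sum to at most $1$, so applying (b) to every miner outside $T$ yields
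\begin{equation}\label{eq:total}
\sum_{j\in T}\E[Y_j]\le\sum_{j\in T}\frac{h_j}{H}.
\end{equation}
By (a), honest play gives $j$ the utility $U_j(h_j/H)$. Concavity gives
$\E[U_j(Y_j)]\le U_j(\E[Y_j])$. So a member who is at least as well off has
$\E[Y_j]\ge h_j/H$, and a member who is better off has $\E[Y_j]>h_j/H$. A
violation of A3a would contradict~\eqref{eq:total}.

For (d), each admitted key needs its own root, so there are at most $H$ of
them and $d\le\lceil\log_2H\rceil$. An honest miner posts its root, at most
$m(h_i)+2$ paths, and at most $d$ coin records.
\end{proof}

A saboteur can make an honest miner's reward random, though it cannot lower
the mean. More test nodes limit this effect as well.

\begin{corollary}[Risk under Attack]
Let $\varepsilon\in(0,1)$ and $\gamma>0$, and suppose also that
$m(c)\ge\gamma/\varepsilon$ for all $c$. Under any deviation, with
probability at least $1-He^{-\gamma}$, every honest miner $i$ receives at
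least $(1-\varepsilon)h_i/H$.
\end{corollary}

\begin{proof}
A root of size $c$ with fewer than $(1-\varepsilon)c$ live nodes is lucky
with probability at most $e^{-\gamma}$. At most $H$ roots are created
before round~1 closes. If no root of this kind is lucky, then
$(1-\varepsilon)C\le\sum_jr_j\le H$. Miner $i$ receives at least $h_i/C$.
\end{proof}

The protocol can also choose a leader for the next block. A second
tournament, weighted by the final rewards, elects an honest miner $i$ with
probability at least $h_i/H$, by Lemma~\ref{lem:election} and part~(b).

We have not tried to make the protocol practical. Miners must be able to
retrieve paths of their trees, which present mining hardware cannot do, and
posting and checking are treated as costless. The board is an assumption,
and we do not analyze forks or censorship in a chain that implements it.
Motives for pooling other than the risk in the block reward are also
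outside the model.

\section{Impossibility without Interaction}\label{s:imposs}

Example~\ref{ex:all} satisfies the axioms in one round with a huge
footprint. We now show that no choice of puzzles, hash trees or payment
rule brings the footprint of a one-round protocol down to a polylogarithm.

\begin{theorem}[Impossibility for Non-Interactive Protocols]\label{thm:imposs}
Suppose a non-interactive protocol satisfies A1, A2 and A3b. Then for every
$N\ge2$, the footprint $k$ of a miner with hash rate $N$ satisfies
\[
k+1>\frac14\left(\frac{N}{\ln(6N)}\right)^{1/3}.
\]
\end{theorem}

The theorem puts no limit on the data posted alongside the records. It does
rely on the footprint being a worst-case bound, as a limit on block size
would be. It also relies on the free nonce, which lets a miner draw a value
again.

The idea is that a miner who posts $k$ records leaves one of any $k+1$
stretches of its work entirely unposted. A cheater would like to skip that
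stretch, but has to choose it in advance. The next lemma lets it steer the
rest of the computation toward its choice.

\subsection{Steering a Random Sequence}

The lemma is akin to attacks on coin flipping in which an adversary
discards a few outcomes~\cite{CI93,Asp98}. Its proof is a version, for
controlled processes, of Harris's inequality~\cite{Har60} that decreasing
events are positively correlated.

\begin{lemma}[Steering]\label{lem:steer}
Let measurable sets $A_1,\ldots,A_K$ cover $[0,1)^N$, and let
$0<r\le N/2$. There are an index $j$ and a randomized procedure as follows.
The procedure is offered independent uniform numbers, and keeps or discards
each before seeing the next. With probability at least
$1-3e^{-r^2/(4NK)}$, it keeps $N$ numbers that in order form a point of
$A_j$, after at most $N+2r$ offers.
\end{lemma}

\begin{proof}
Let $J$ be a large integer, $\delta=(N+r)/J$ and $p=1-e^{-\delta}$. The
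procedure runs for $J$ ticks. At each tick, until it has kept $N$ numbers,
it requests an offer with probability $\delta$.

For a sequence $v$ of kept numbers and a number $t$ of remaining ticks,
define $q_j(v,t)$ as follows. If $|v|=N$, it is $0$ when $v\in A_j$ and $1$
otherwise. If $|v|<N$, then $q_j(v,0)=1$ and
\[
q_j(v,t+1)=(1-\delta)\,q_j(v,t)
+\delta\,\E_a\bigl[\min\{q_j(v,t),\,q_j(va,t)\}\bigr],
\]
where $a$ is uniform and $va$ is $v$ followed by $a$. This is the
probability of failing to reach $A_j$ for the procedure that keeps $a$
exactly when $q_j(va,t)\le q_j(v,t)$. Let $\Phi=\prod_{j=1}^Kq_j$. We claim
that, for $|v|<N$,
\begin{equation}\label{eq:harris}
\Phi(v,t+1)\le(1-p)\,\Phi(v,t)+p\,\E_a[\Phi(va,t)].
\end{equation}

If $\Phi(v,t)=0$, then $\Phi(v,t+1)=0$ too. Otherwise put
$w_j(a)=\min\{1,\,q_j(va,t)/q_j(v,t)\}$ and
$g=\E_a[1-\prod_jw_j(a)]\in[0,1]$. Since
$\sum_j(1-w_j)\ge1-\prod_jw_j$,
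\[
\frac{\Phi(v,t+1)}{\Phi(v,t)}=\prod_j\bigl(1-\delta\,\E_a[1-w_j(a)]\bigr)
\le e^{-\delta g}\le1-pg,
\]
where the last step uses the convexity of the exponential. Now
\eqref{eq:harris} follows from $\Phi(v,t)\prod_jw_j(a)\le\Phi(va,t)$.

Because the sets cover $[0,1)^N$, we have $\Phi(v,t)=0$ when $|v|=N$.
Induction on $t$ with~\eqref{eq:harris} gives
$\Phi(v,t)\le\prob[\Bin(t,p)<N-|v|]$. Hence, for some $j$,
\[
q_j(\emptyset,J)\le\prob[\Bin(J,p)<N]^{1/K}.
\]
The number of offers is dominated by $\Bin(J,\delta)$. As $J\to\infty$,
both binomial laws converge to that of a Poisson variable $P$ with mean
$N+r$. The standard Poisson tail bounds give
\[
\prob[P<N]\le e^{-r^2/(2(N+r))}\quad\text{and}\quad
\prob[P>N+2r]\le e^{-r^2/(2(N+2r))},
\]
and both are at most $e^{-r^2/(4N)}$. So the probability of missing $A_j$
or using too many offers is at most $2e^{-r^2/(4NK)}+o(1)$. A large enough
$J$, depending only on $N$, $r$ and $K$, proves the lemma.
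\end{proof}

\subsection{Imitating a Larger Miner}

\begin{proof}[Proof of Theorem~\ref{thm:imposs}]
Let $K=k+1$, and suppose that $K\le\frac14(N/\ln(6N))^{1/3}$. In particular
$K\le N/4$. By Proposition~\ref{prop:forced}, each miner in the
configuration $(N,N)$ receives $1/2$ with probability one, and the first
miner in the configuration $(N-1,N)$ expects $(N-1)/(2N-1)$. We show that
this miner can do better by imitating hash rate $N$.

The miner first draws the key and the private randomness $\omega$ of the
honest strategy for hash rate $N$. We may assume that this strategy makes
exactly $N$ evaluations. Given $\omega$, its labels and its post are
functions of the sequence $y\in[0,1)^N$ of values it obtains. Fix disjoint
sets $B_1,\ldots,B_K\subseteq[N]$ of steps, each of size
$b=\lfloor N/K\rfloor$. Let $A_j$ be the set of sequences $y$ for which no
record from a step in $B_j$ is posted. At most $k$ records are posted, so
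the sets $A_j$ cover $[0,1)^N$. Apply Lemma~\ref{lem:steer} with
$r=(b-1)/2$, and take the least index $j$ that its proof provides.

The miner now runs the honest strategy and the steering procedure together,
giving the strategy the numbers that are kept. At a step outside $B_j$, it
produces each offer by evaluating the label that the strategy asks for. At
a step in $B_j$, it produces each offer from its own randomness, with no
evaluation. In both cases the offers are independent and uniform. The miner
gives up if it would need an $N$th evaluation.

Suppose the procedure succeeds. There are then at most $N+b-1$ offers, of
which at least $b$ cost nothing, so $N-1$ evaluations suffice. The kept
sequence lies in $A_j$, so all the records that the honest strategy wants
to post are genuine. The miner makes that post. Since
$b-1\ge N/K-2\ge N/(2K)$, the probability of failure is at most
\[
3\exp\left(-\frac{(b-1)^2}{16NK}\right)
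\le3\exp\left(-\frac{N}{64K^3}\right)\le\frac1{2N}.
\]

The kept sequence is a subsequence of finitely many independent uniform
numbers. So, on success, the law of $(\omega,y)$ is absolutely continuous
with respect to its law under honest play. It is also independent of the
other miner's post. Almost every pair of honest posts in the configuration
$(N,N)$ pays $1/2$ to each miner, so a successful imitation earns $1/2$
with probability one. The deviation therefore earns, in expectation, at
least
\[
\frac12\left(1-\frac1{2N}\right)>\frac{N-1}{2N-1}.
\]
This contradicts A2 for a risk-neutral miner.
\end{proof}

The proof is unchanged if the payment rule can consult a trusted beacon
after the posts are made. What the audit protocol adds is that miners must
\emph{answer} a challenge after their work is fixed.

\section{Beyond Ideal Hashing: Finite Outputs and Quantum Miners}
\label{s:quantum}

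\subsection{The Finite Protocol}

Let $L\ge2$ be a public upper bound on $H$, and reject claims larger than
$L$. Let $m$ be a security parameter, set $m(c)=m$ for all $c$, and take
$\lambda\ge m\log_2L$. The hash function is a uniformly random function
$\mathcal H$ from a sufficiently large finite set of strings to
$\{0,1\}^\lambda$. A record consists of a label, a nonce, and the value of
$\mathcal H$ on the two. Honest miners have distinct keys and use uniform
$\lambda$-bit nonces. Values and coins are read as $\lambda$-bit binary
fractions. When a round closes, each posted record is checked with one
query to $\mathcal H$.

Honest miners and all posts are classical, but deviators may query
$\mathcal H$ in superposition. A hash rate bounds the number of queries, of
either kind, made before round~1 closes. Let $Q\ge H$ bound the total
number of queries in the epoch, checks included.

\begin{theorem}[Proportional Rewards against Quantum Miners]
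\label{thm:quantum}
In the finite protocol, miner $i$ receives exactly $h_i/H$ if all miners
are honest. If miner $i$ is honest, then under every classical or quantum
deviation by the others its expected reward is at least
\[
\frac{h_i}{H}-O\bigl(Q^{3/2}(2/3)^{m/2}\bigr),
\]
where the implied constant is absolute.
\end{theorem}

\subsection{Compressed Oracles}

We use Zhandry's compressed oracle~\cite{Zha19}, which simulates a random
function perfectly. It keeps a \emph{database} $D$ with one register per
input $x$. Each register has basis $\{\bot\}\cup\{0,1\}^\lambda$ and starts
at $\ket\bot$. The \emph{entries} of $D$ are the inputs with
$D(x)\ne\bot$. Let $\ket\phi$ be the uniform superposition over
$\{0,1\}^\lambda$, and let $F$ swap $\ket\bot$ with $\ket\phi$ and fix
their orthogonal complement. A query at $x$ applies $F$ to the register of
$x$, adds that register to the answer register unless it is $\bot$, and
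applies $F$ again. We need two facts from~\cite{Zha19}.
\begin{enumerate}
\item[(Z1)] After $q$ queries, the state is supported on databases with at
most $q$ entries.
\item[(Z2)] If an algorithm always outputs at most $\ell$ correct
input--value pairs of the oracle, then the database, measured at the end,
contains them all except with probability at most
$2\sqrt{\ell/2^\lambda}$.
\end{enumerate}

Call a function $g$ of the database \emph{$\beta$-stable} if, whenever $D$
has at most $Q$ entries and $D(x)=\bot$, setting $D(x)=y$ leaves $g$
unchanged for all but a fraction $\beta$ of the values $y$. The next lemma
is a variant of the commutator bound of Don, Fehr, Majenz and
Schaffner~\cite{DFMS22}.

\begin{lemma}[Deferring a Measurement]\label{lem:defer}
Suppose an experiment with at most $Q$ queries measures a $\beta$-stable
function $g(D)$, which may depend on earlier posts, and does not use the
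outcome. Deferring this measurement to the end changes the joint law of the
outcome, the board and the final database by $O(Q\sqrt\beta)$ in total
variation.
\end{lemma}

\begin{proof}
We may assume $\beta<1$. Model the measurement by the unitary $G$ that adds
$g(D)$ to a fresh register. It commutes with every later step except the
queries. Both $G$ and a query preserve the query input $x$ and the database
outside $x$, so fix these. Then $G$ adds one and the same constant on
$\ket\bot$ and on all $\ket y$ outside an exceptional set of density at
most $\beta$. Let $\ket{\phi'}$ be the uniform superposition over the other
values of $y$, and define $F'$ from $\ket{\phi'}$ as $F$ was defined from
$\ket\phi$. Then $G$ commutes with $F'$ and with the addition step. Also
$\|\ket\phi-\ket{\phi'}\|\le\sqrt{2\beta}$, so $\|F-F'\|=O(\sqrt\beta)$.
Moving $G$ past one query therefore changes the state by $O(\sqrt\beta)$ in
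norm. There are at most $Q$ queries.
\end{proof}

\subsection{Reduction to the Ideal Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
The first statement is immediate. For the second, we change the experiment
in three steps, until the analysis of Section~\ref{ss:analysis} applies.
Fix the key of the honest miner $i$.

\emph{Step 1: hiding the honest coins.} Choose $i$'s coins and their nonces
in advance for all possible levels, of which there are at most $Q$. Let
$x_s$ be the input used for the commitment at level $s$. We can generate
$\mathcal H$ by taking a random function and overwriting its value at each
$x_s$ with a fresh random string, which $i$ posts as its commitment. Now
postpone each overwrite until $i$ opens that coin. In the new experiment,
an unopened nonce is independent of everything the others have seen. So
each query has expected squared amplitude at most $Q2^{-\lambda}$ on the
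inputs still to be overwritten. By the hybrid argument of~\cite{BBBV97},
the two experiments differ by $O(Q^{3/2}2^{-\lambda/2})$ in total
variation. From now on, each of $i$'s coins is independent of everything
that happens before it is opened.

\emph{Step 2: extracting trees and coins.} Simulate $\mathcal H$ by a
compressed oracle on the inputs whose labels do not carry $i$'s key. Define
paths, live nodes, and thin and lucky roots with respect to the entries of
a database. We consider three functions of $D$.
\begin{itemize}
\item $g_0$ indicates whether $D$ has two entries with the same value, or a
root of size at most $L$ that is both thin and lucky.
\item $g_1$ gives, for each other key $j$ that posted a single root in
round~1, the set $R_j$ of live nodes of that root. The set is empty if the
posted root is not in $D$.
\item $g_2$ gives, for each commitment posted by another key, the set of
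coins that an entry of $D$ would open it to.
\end{itemize}
All three are $\beta$-stable for $\beta=2(2/3)^m+3Q2^{-\lambda}$. Indeed, a
new entry with value $y$ changes the live nodes of an existing root only if
$y$ is among the at most $2Q$ numbers named in $D$. It repeats a value for
at most $Q$ choices of $y$. It supplies a posted root, or opens a posted
commitment, for at most one choice of $y$. Finally, if the new entry is a
thin root of size $c\le L$, its live nodes do not depend on $y$. As
$2^\lambda\ge c^m$, each list of test nodes arises from at most a fraction
$2c^{-m}$ of the values, so the root is lucky for at most a fraction
$2(2/3)^m$ of them.

Measure $g_1$ after the posts of round~1 and before they are checked.
Measure $g_2$ when round~2 closes. At the first of these times, the
compressed oracle has received at most $H-h_i$ queries. Distinct live nodes
need distinct entries, so by (Z1), with certainty,
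\begin{equation}\label{eq:count}
\sum_{j\ne i}|R_j|\le H-h_i.
\end{equation}
By Lemma~\ref{lem:defer}, this experiment is within $O(Q\sqrt\beta)$ of the
one in which both measurements are deferred to the end, where they do not
affect the board.

\emph{Step 3: enforcing the extracted data.} Say that a \emph{violation}
occurs if some key $j\ne i$ is admitted with $|R_j|<2c_j/3$, or posts a
valid path to a node outside $R_j$, or opens a coin that is not the only
element of the set given by $g_2$.

In the deferred experiment, $g_1$ and $g_2$ are evaluated on the final
database. A violation then requires that this database miss a record that
was checked and accepted, or that it have $g_0=1$. The first event has
probability $O(\sqrt{Q2^{-\lambda}})$ by (Z2). The second has probability
$O(Q\sqrt\beta)$ by Lemma~\ref{lem:defer}, since $g_0=0$ on the empty
database. Both bounds are $O(Q\sqrt\beta)$, so in the experiment of Step~2
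a violation also has probability $O(Q\sqrt\beta)$. At this cost, we change
the rules so that every violating claim, path or opening is rejected.

In the resulting experiment, put $r_j=|R_j|$ for $j\ne i$ and $r_i=h_i$.
Each opponent of $i$ can open only a coin fixed at the close of round~2.
Each key $j$ can answer only challenges in a set of $r_j$ nodes fixed at
the close of round~1. The proofs of Lemmas~\ref{lem:election}
and~\ref{lem:income} therefore apply, except that rounding the coins costs
at most $2^{-\lambda}$ in each of $i$'s at most $Q$ matches. No admitted
root is thin, so the inequality $c_j/(2-f_j^2)\le r_j$ from the proof of
Lemma~\ref{lem:account} holds for every admitted key. With
\eqref{eq:count}, this gives $Z\le H$. Miner $i$ thus expects at least
$h_i/H-Q2^{-\lambda}$.

Rewards lie in $[0,1]$, so each change of experiment alters this
expectation by at most the total variation distance. Since $\lambda\ge m$,
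we have $\beta\le5Q(2/3)^m$, and the errors sum to
$O(Q^{3/2}(2/3)^{m/2})$.
\end{proof}

\begin{flushleft}
\end{flushleft}

\end{document}
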